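\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\def\Z{\mathbb Z}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\tL{\mathsf L}
\def\tH{\mathsf H}
\def\tS{\mathsf S}
\def\ind{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Markov properties of overlapping order statistics]{Order statistics from overlapping samples:\\ Chapman--Kolmogorov equations and Markov properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when three order statistics, taken from three arbitrarily overlapping samples of iid observations with a continuous distribution, form a Markov chain. We give a complete answer in terms of the ranks and the intersections of the samples. We also show that the bivariate distributions already decide the question: a sequence of such order statistics is Markov if and only if it satisfies the Chapman--Kolmogorov equations.

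In the same setting we determine the memory of moving order statistics with window length $n\ge2$. Moving maxima and minima are Markov of order exactly $n$. No other moving order statistic is Markov of any finite order.

\bigskip
\noindent MSC 2020\textit{\ Subject Classifications}: Primary: 62G30; secondary: 60J05, 60E05
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The order statistics (os's) $X_{1:n}\le\dots\le X_{n:n}$ of independent and identically distributed (iid) continuous random variables form a Markov chain, see David and Nagaraja (2003). Arnold, Becker, Gather and Zahedi (1984) determined for which parents with atoms this remains true. Markov properties have also been studied for one growing sample. Buchmann, Maller and Resnick (2018) proved that the whole trajectory of the $r$th largest observation is Markov in $r$, and Labouriau (2026) treats the vector of the $k$ largest observations and the $k$-records.

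For two samples with an arbitrary overlap, the joint distribution of a pair of os's was found by L\'opez-Bl\'azquez, Su and Weso\l owski (2019), referred to below as LSW. They used it to study regressions, continuing the work of Do\l\k{e}gowski and Weso\l owski (2015). Their formula supplies a transition kernel from any os to any other. The question of the present paper is when these kernels compose.

Let $X_s$, $s\in\Z$, be iid with a continuous distribution function $F$. For a finite set $A\subset\Z$ let $X_{i:A}$ be the $i$th smallest of $X_s$, $s\in A$. Consider
$$
U=X_{i:A},\qquad Y=X_{j:B},\qquad V=X_{\ell:C}.
$$
The strong form of the question is whether $U$ and $V$ are conditionally independent given $Y$. The weak form is whether the regressions satisfy the Chapman--Kolmogorov equation
\begin{equation}\label{CK}
\E\bigl(\E(g(U)|Y)\,\big|\,V\bigr)=\E(g(U)|V)\qquad\mbox{for all bounded Borel }g.
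\end{equation}
The weak form involves only the three bivariate distributions. For general random variables it does not imply the strong one, see Feller (1959) or Darsow, Nguyen and Olsen (1992).

We prove that for os's the two forms are equivalent, and we find all triples for which they hold. Once $Y$ is known, three independent pieces of information about the sample $B$ remain: the values below $Y$, the values above $Y$, and the order in which the values were observed. The triple is Markov exactly when $U$ and $V$ depend on different pieces and have no common observation outside $B$. The main work is to derive this from \eqref{CK}. Common values create positive dependence, while competition for positions in $B$ can create negative dependence, and one has to show that the two effects never cancel.

To our knowledge the question has not been considered for general ranks. The closest results concern maxima, which for a Fr\'echet parent form a max-stable process. Dombry and Eyi-Minko (2014) classified the stationary simple max-stable Markov chains. Their Prop.~5, applied to three sample maxima, shows that in a Markov triple one of $A$, $C$ contains $B$ or is disjoint from it. Wang and Stoev (2011) described the conditional distribution of independent observations given several of their weighted maxima. Both papers rely on the max-linear or max-stable structure, which intermediate os's do not have.

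Section \ref{triples} contains the classification of triples. The criterion is stated in Subsection \ref{crit}, the composed kernel is analysed in Subsection \ref{comp} (one computation is postponed to the Appendix), and necessity is proved in Subsection \ref{nec}. In Subsection \ref{first} we pass to sequences of any length. In Subsection \ref{moving} we find the Markov order of every moving os. Section \ref{concl} concludes.

\section{Markov triples of os's from overlapping samples}\label{triples}

An os and its image under $F$ determine each other almost surely. Hence in all proofs we take the parent to be uniform on $(0,1)$, and we disregard the null event of ties among the observations. We write $\bar v=1-v$, and $f_{j:n}$ for the density of $X_{j:n}$. Let $|A|=m$, $|B|=n$, $|C|=p$ and
$$
k_A=|A\cap B|,\quad k_C=|C\cap B|,\quad r_A=m-k_A,\quad r_C=p-k_C,\quad k=|A\cap C|.
$$
The ranks counted from the top are $i^*=m-i+1$, $j^*=n-j+1$ and $\ell^*=p-\ell+1$.

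\subsection{The criterion}\label{crit}
The sample $(X_s)_{s\in B}$ can be recovered from $Y$, the vectors of low and high values
$$
\tL=(X_{1:B},\dots,X_{j-1:B}),\qquad \tH=(X_{j+1:B},\dots,X_{n:B}),
$$
and the permutation $\tS$ which sorts it. Using these three letters also as labels, we define the \emph{type} $T_Y(U)\subset\{\tL,\tH,\tS\}$ of $U$ with respect to $Y$ by
\begin{align*}
\tL\in T_Y(U)&\iff k_A\ge1,\quad j\ge2,\quad i<j+r_A,\\
\tH\in T_Y(U)&\iff k_A\ge1,\quad j^*\ge2,\quad i^*<j^*+r_A,\\
\tS\in T_Y(U)&\iff 0<k_A<n.
\end{align*}
The type $T_Y(V)$ is defined in the same way. A label will be called \emph{common} if it belongs to both types.

\begin{lemma}\label{pieces}
Given $Y$, the elements $\tL$, $\tH$, $\tS$ and $X_s$, $s\notin B$, are independent. Moreover, $U$ is a function of $Y$, of $(X_s)_{s\in A\setminus B}$, and of the elements listed in $T_Y(U)$.
\end{lemma}

\begin{proof}
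The first statement combines the Markov property of os's in one sample with the independence of the sorted sample and the sorting permutation (Lem.~2.1 of LSW).

The second is clear if $k_A=0$, so let $k_A\ge1$. If $k_A=n$, then $U$ is symmetric in $(X_s)_{s\in B}$ and $\tS$ is not needed. If $j=1$, then $\tL$ is empty. If $i\ge j+r_A$, then fewer than $i$ observations from $A$ lie below $Y$. Thus $U\ge Y$, and $U$ does not change when the entries of $\tL$ are replaced by $0$. The label $\tH$ is treated symmetrically.
\end{proof}

\begin{theorem}\label{main}
For iid observations with a continuous distribution the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $U$ and $V$ are conditionally independent given $Y$;
\item[(b)] the Chapman--Kolmogorov equation \eqref{CK} holds;
\item[(c)] $A\cap C\subset B$ and $T_Y(U)\cap T_Y(V)=\emptyset$.
\end{enumerate}
\end{theorem}

The implication (c)$\Rightarrow$(a) follows from Lem.~\ref{pieces}, and (a)$\Rightarrow$(b) is the tower property. The remaining implication is proved in Subsection \ref{nec}. There we use \eqref{CK} in the equivalent form
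\begin{equation}\label{CKsym}
\E\,g(U)h(V)=\E\bigl[\E(g(U)|Y)\,\E(h(V)|Y)\bigr]\qquad\mbox{for all bounded Borel }g,h.
\end{equation}
This condition is symmetric in $U$ and $V$. It is also preserved by the reflection $X_s\mapsto1-X_s$, which exchanges $(i,j,\ell)$ with $(i^*,j^*,\ell^*)$ and $\tL$ with $\tH$.

\subsection{Composition of two kernels}\label{comp}
Put $c^{i:m}_x=(-1)^{x-i}\binom{x-1}{i-1}\binom mx$ for $i\le x\le m$. We only need that these numbers are non-zero. The inclusion--exclusion formula for at least $i$ out of $m$ events reads
\begin{equation}\label{ie}
\ind\{U\le u\}=\sum_{x=i}^m c_x^{i:m}\av_{I\subset A,\;|I|=x}\ind\{X_s\le u\mbox{ for all }s\in I\},
\end{equation}
where $\av$ stands for the arithmetic mean. In particular, $\P(X_{i:m}\le u)=\sum_{x=i}^m c_x^{i:m}u^x$.

For fixed $i,m,\ell,p$ the probability
$$
J_k(u,v)=\P(U\le u,\,V>v),\qquad 0<u<v<1,
$$
depends on the samples only through $k$.

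\begin{lemma}\label{J}
\begin{enumerate}
\item[(i)] We have
$$
J_k(u,v)=\sum_{x=i}^m\sum_{z=\ell^*}^p c_x^{i:m}c_z^{\ell^*:p}\,\pi_k(x,z)\,u^x\bar v^z,
$$
where $\pi_k(x,z)>0$ if $x+z\le m+p-k$, and $\pi_k(x,z)=0$ otherwise.
\item[(ii)] If $k<\min(m,p)$, then $J_{k+1}(u,v)\le J_k(u,v)$. The inequality is strict if $i+\ell^*\le m+p-k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply \eqref{ie} by its analogue for $\ind\{V>v\}$ and take expectations. This gives the formula in (i), with $\pi_k(x,z)$ the proportion of disjoint pairs among all pairs $I\subset A$, $K\subset C$ of sizes $x$ and $z$. A disjoint pair exists if and only if $x+z\le|A\cup C|$.

For (ii) choose $s\in A\setminus C$ and $s'\in C\setminus A$, and replace $s'$ by $s$ in $C$. Condition on all observations other than $X_s$ and $X_{s'}$. The conditional probability of $\{U\le u,V>v\}$ changes only if exactly $i-1$ observations from $A\setminus\{s\}$ are below $u$ and exactly $\ell^*-1$ observations from $C\setminus\{s'\}$ are above $v$. In that case it drops from $u\bar v$ to $0$. If $i+\ell^*\le m+p-k$, this case has positive probability: choose the two groups disjoint and place the remaining observations in $(u,v)$.
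\end{proof}

We will compare the composed kernel with a model in which the overlap is random. Let $\Gamma$ be a uniformly chosen $k_A$-element subset of $B$, independent of the observations, and let $\tilde k=|\Gamma\cap C|$. The smallest value of this hypergeometric variable is
$$
k_0=\max(0,\,k_A+k_C-n),\qquad\mbox{and}\qquad k_0\le|A\cap B\cap C|\le k.
$$
Note that $\tilde k$ is non-degenerate if and only if $\tS$ is common.

Let $w_x^A(a)$ be the proportion of the $x$-element subsets $I\subset A$ which satisfy $|I\cap B|=a$. It is positive if and only if $\max(0,x-r_A)\le a\le\min(x,k_A)$. Define $w_z^C(b)$ likewise. Finally, let
\begin{equation}\label{G}
G_a(v)=\int_0^1\P(V>v|Y=y)\,f_{j-a:n-a}(y)\,dy=\frac{\E\,Y^{-a}\ind\{V>v\}}{\E\,Y^{-a}},\qquad 0\le a\le j-1.
\end{equation}

\begin{proposition}\label{decomp}
For $0<u<v<1$,
$$
\E\bigl[\P(U\le u|Y)\,\P(V>v|Y)\bigr]=\E\,J_{\tilde k}(u,v)+D_\tL(u,v)+D_\tH(u,v),
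$$
where the last two terms have the following properties.
\begin{enumerate}
\item[(i)] $D_\tL>0$ if $\tL$ is common, and $D_\tL=0$ otherwise. The same holds for $\tH$.
\item[(ii)] For fixed $u$, $D_\tH(u,v)$ is a polynomial in $v\in(u,1)$ of degree at most $p$.
\item[(iii)] There are polynomials $R_a$ of degree at most $p$, and of degree less than $p$ when $a>n-k_C$, such that
\begin{equation}\label{DL}
D_\tL(u,v)=\sum_{x=i}^m c_x^{i:m}u^x\sum_{a=0}^{j-1}w_x^A(a)\bigl(G_a(v)-R_a(v)\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A'$ be a set of $r_A$ indices outside $B\cup C$, and put $\tilde U=X_{i:\Gamma\cup A'}$. Then $(\tilde U,Y)$ is distributed as $(U,Y)$, and $\P(\tilde U\le u,V>v)=\E J_{\tilde k}(u,v)$. Set
\begin{align*}
\gamma(y)&=\P(\tilde U\le u|Y=y)\,\P(V>v|Y=y)-\P(\tilde U\le u,V>v|Y=y)\\
&=\Cov\bigl(\ind\{\tilde U\le u\},\ind\{V\le v\}\,\big|\,Y=y\bigr)
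\end{align*}
and define $D_\tL=\int_v^1\gamma f_{j:n}$ and $D_\tH=\int_0^u\gamma f_{j:n}$.

Let $N_u$ be the number of $s\in B$ with $X_s\le u$. The ranks occupied within $B$ by $\Gamma$ and by $C\cap B$ are independent uniformly chosen sets. Therefore, given the sorted sample $B$, the events $\{\tilde U\le u\}$ and $\{V\le v\}$ are independent. Their conditional probabilities have the form $\alpha(N_u)$ and $\beta(N_v)$ with non-decreasing $\alpha$ and $\beta$. Explicitly,
$$
\alpha(q)=\P(\xi_q+\eta\ge i),
$$
where $\xi_q$ is the number of points of $\Gamma$ in a fixed $q$-element subset of $B$, and $\eta$ is an independent binomial$(r_A,u)$ variable. Hence $\gamma(y)=\Cov(\alpha(N_u),\beta(N_v)|Y=y)$. For $u<y<v$ the count $N_u$ depends only on $\tL$, and $N_v$ only on $\tH$. So $\gamma(y)=0$ there, which proves the decomposition.

(i) Given $Y=y>v$, the variables $N_u$ and $N_v$ are counts in a sample of $j-1$ uniform variables on $(0,y)$. Since the largest value of $\xi_{j-1}$ is $\min(k_A,j-1)$, the function $\alpha$ is non-constant on $\{0,\dots,j-1\}$ if and only if
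$$
\min(k_A,j-1)\ge1\quad\mbox{and}\quad i\le r_A+\min(k_A,j-1).
$$
This means exactly that $\tL\in T_Y(U)$. The same applies to $\beta$ and $V$. So $\gamma(y)=0$ unless $\tL$ is common.

If $\tL$ is common, note that given $N_v=q$ the count $N_u$ is binomial$(q,u/v)$. The conditional mean of $\alpha(N_u)$ is thus non-decreasing and non-constant in $q\in\{0,\dots,j-1\}$, as is $\beta(q)$. All these values of $N_v$ have positive probability, so $\gamma(y)>0$. For $y<u$ apply the same argument to the counts $n-N_u$ and $n-N_v$.

(ii) Let $y<u$. Condition on $Y=y$, on $\Gamma$, and on the set of $s\in A'\cup B\cup C$ with $X_s>u$. Then $\ind\{\tilde U\le u\}$ is determined, and the observations exceeding $u$ are iid uniform on $(u,1)$. The conditional probability of $\{V\le v\}$ is a polynomial in $v$ of degree at most $p$, and (ii) follows by averaging.

(iii) Expand $\ind\{\tilde U\le u\}$ by \eqref{ie}. After averaging over $\Gamma$ and over the $x$-element sets $I\subset\Gamma\cup A'$, the size $a=|I\cap B|$ has distribution $w_x^A$, and $I\cap B$ is a uniformly chosen $a$-element subset of $B$. Let $E_I=\{X_s\le u\mbox{ for all }s\in I\}$. If $a\ge j$, then $E_I$ implies $Y\le u$, and $I$ does not contribute to $D_\tL$.

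Let $a\le j-1$, and let $Y'$, $V'$ be the values of $Y$, $V$ after replacing $X_s$, $s\in I$, by $0$. The pair $(Y',V')$ is independent of $E_I$, and $Y'$ has density $f_{j-a:n-a}$. On $E_I$ we have $\max(Y,u)=\max(Y',u)$ and $\max(V,u)=\max(V',u)$. So the contribution of $I$ is
$$
u^x\int_v^1\bigl[\P(V>v|Y=y)-\P(V'>v|Y'=y)\bigr]f_{j-a:n-a}(y)\,dy.
$$
For $y<v$ the bracket vanishes after averaging over $I\cap B$. Indeed, in both conditional models the observations of $B$ above $y$ are $n-j$ iid uniform variables on $(y,1)$ in uniformly chosen positions. We may therefore integrate over $(0,1)$. This gives \eqref{DL}, with $R_a(v)$ the average of $\P(V'>v)$. The last probability is a polynomial of degree at most $|C\setminus I|$, which is less than $p$ if $a>n-k_C$.
\end{proof}

Equation \eqref{CK} will force one of the functions $G_a$ to be a polynomial. The next lemma shows how restrictive this is. Its proof is given in the Appendix.

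\begin{lemma}\label{tilt}
Let $\tL\in T_Y(V)$ and $1\le a\le j-1$. Suppose that $G_a$ is a polynomial of degree at most $p$ on $(0,1)$. Then
\begin{enumerate}
\item[(i)] $a\ge n-k_C+\ell^*$;
\item[(ii)] if $k_C\le j-1$, the degree of $G_a$ is exactly $p$.
\end{enumerate}
\end{lemma}

\subsection{Necessity of the criterion}\label{nec}

\begin{proof}[Proof of Th.~\ref{main}, (b)$\Rightarrow$(c)]
By \eqref{CKsym} and Prop.~\ref{decomp},
\begin{equation}\label{master}
J_k-\E J_{\tilde k}=D_\tL+D_\tH\qquad\mbox{for }0<u<v<1.
\end{equation}
In the first two cases below we name $U$ and $V$ so that $i+\ell^*\le i^*+\ell$. Then $i+\ell^*\le\frac{m+p}2+1$, and consequently
\begin{equation}\label{room}
k_0<\min(m,p)\quad\Longrightarrow\quad i+\ell^*\le m+p-k_0.
\end{equation}

\textbf{Case 1: $\tS$ is not common.} Here $\tilde k=k_0=|A\cap B\cap C|$. The left side of \eqref{master} is non-positive by Lem.~\ref{J}(ii), and both terms on the right are non-negative. So neither $\tL$ nor $\tH$ is common, and $J_k=J_{k_0}$. If $k>k_0$, then \eqref{room} and Lem.~\ref{J}(ii) give $J_k<J_{k_0}$. Hence $k=k_0$, that is, $A\cap C\subset B$. Thus (c) holds.

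\smallskip
It remains to reach a contradiction when $\tS$ is common. Then $0<\P(\tilde k=k_0)<1$ and $k_0<\min(m,p)$. Call a pair $(x,z)$ \emph{critical} if
$$
i\le x\le m,\qquad \ell^*\le z\le p,\qquad x+z=m+p-k_0.
$$
For such a pair, Lem.~\ref{J}(i) gives $\pi_{k_0}(x,z)>0$ and
$$
\pi_k(x,z)\in\{0,\pi_{k_0}(x,z)\},\qquad \E\,\pi_{\tilde k}(x,z)=\P(\tilde k=k_0)\,\pi_{k_0}(x,z).
$$
Therefore
\begin{equation}\label{critical}
\mbox{for a critical pair the coefficient of $u^x\bar v^z$ in $J_k-\E J_{\tilde k}$ is non-zero.}
\end{equation}

\textbf{Case 2: $\tS$ is the only common label.} The right side of \eqref{master} vanishes, while a critical pair exists by \eqref{room}. This contradicts \eqref{critical}.

\smallskip
\textbf{Case 3: $\tS$ and another label are common.} By reflection we may assume that $\tL$ is common. We drop the naming convention, so every conclusion below also holds with $U$ and $V$ exchanged.

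\emph{Step 1: $\tH$ is not common.} Let $a=\min(k_A,j-1)$ and $x=r_A+a$. Since $\tL\in T_Y(U)$, we have $a\ge1$ and $i\le x\le m$. The only $a'\le j-1$ with $w_x^A(a')>0$ is $a'=a$. By \eqref{DL}, the coefficient of $u^x$ in $D_\tL$ is therefore a non-zero multiple of $G_a-R_a$.

By \eqref{master} and Prop.~\ref{decomp}(ii), for each $u$ the function $D_\tL(u,\cdot)$ is a polynomial of degree at most $p$ on $(u,1)$. Interpolating at $m+1$ points $u<\varepsilon$, we see that each coefficient in \eqref{DL} is such a polynomial on $(\varepsilon,1)$, and hence on $(0,1)$. So Lem.~\ref{tilt}(i) applies and gives
\begin{equation}\label{big}
a=\min(k_A,j-1)\ge n-k_C+\ell^*.
\end{equation}
In particular,
$$
k_0=k_A+k_C-n\ge1\qquad\mbox{and}\qquad k_C\ge j^*+\ell^*.
$$
If $\tH$ were common as well, reflection would give $k_C\ge j+\ell$. Adding the two bounds, we would get $2k_C\ge n+p+2$, which is impossible. Hence $D_\tH=0$ and
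\begin{equation}\label{master2}
J_k-\E J_{\tilde k}=D_\tL.
\end{equation}

\emph{Step 2: $k_A\ge j$ and $k_C\ge j$.} Keep $a$ and $x$ as in Step 1. By \eqref{big}, $a>n-k_C$, so $x>m-k_0$. Thus $\pi_{k'}(x,p)=0$ for all $k'\ge k_0$, and the coefficient of $u^x$ on the left of \eqref{master2} has degree less than $p$ in $v$. So does $R_a$, and hence so does $G_a$. Now Lem.~\ref{tilt}(ii) yields $k_C\ge j$. By symmetry $k_A\ge j$.

\emph{Step 3: neither type contains $\tH$.} Suppose that $\tH\in T_Y(V)$, and put
$$
x=r_A+\max(j,\,n-k_C),\qquad z=r_C+\min(n-j,\,k_C).
$$
We have $x\ge i$ because $\tL\in T_Y(U)$, and $x\le m$ because $k_A\ge j$ and $k_0\ge1$. Also $\ell^*\le z\le p$ because $\tH\in T_Y(V)$. Finally, $x+z=r_A+r_C+n=m+p-k_0$. So $(x,z)$ is critical. But $w_x^A(a')=0$ for all $a'\le j-1$, so $u^x$ does not occur in $D_\tL$. This contradicts \eqref{critical} and \eqref{master2}. Hence $\tH\notin T_Y(V)$, and by symmetry $\tH\notin T_Y(U)$.

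\emph{Step 4: the lower tails disagree.} Since $j\le k_A<n$, we have $j^*\ge2$. Step 3 therefore says that $i^*\ge j^*+r_A$ and $\ell^*\ge j^*+r_C$, that is,
$$
i\le j-(n-k_A)<j,\qquad \ell\le j-(n-k_C)<j.
$$
It follows that $i+\ell-j\le k_0-(n-j)<k$. So $d=\min(i,\ell,k)$ satisfies $d\ge1$ and $d>i+\ell-j$. Choosing $i$ indices in $A$ and $\ell$ indices in $C$ with at least $d$ in common, we get
$$
\P(U\le u,\,V\le u)\ge u^{i+\ell-d},\qquad\mbox{where }i+\ell-d<\min(j,\,i+\ell).
$$
On the other hand, $\P(U\le u|Y=y)\le\binom mi(u/y)^i$ for $y>u$, and similarly for $V$. So \eqref{CKsym} gives, as $u\to0$,
$$
\P(U\le u,\,V\le u)\le\P(Y\le u)+\mathrm{const}\cdot u^{i+\ell}\int_u^1y^{j-1-i-\ell}\,dy=O\bigl(u^{\min(j,\,i+\ell)}\log\tfrac1u\bigr).
$$
The two estimates are incompatible, which finishes the proof.
\end{proof}

Here is what Th.~\ref{main} says in some familiar configurations.

(i) \textbf{One sample.} If $A=B=C$ and $i<j<\ell$, the types are $\{\tL\}$ and $\{\tH\}$. This is the classical Markov property.

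(ii) \textbf{Extended samples.} For $m<n<p$ the triple $(X_{i:m},X_{j:n},X_{\ell:p})$ is Markov if and only if
$$
(i\ge j\ \mbox{ or }\ p-\ell\le n-j)\qquad\mbox{and}\qquad(m-i\ge n-j\ \mbox{ or }\ \ell\le j).
$$
This holds for a fixed rank counted from either end. It fails for any three running medians $X_{t:2t-1}$.

(iii) \textbf{Ordered triples.} Both triples
$$
X_{2:\{1,\dots,5\}}\le X_{2:\{3,4,5\}}\le X_{4:\{3,\dots,7\}},\qquad X_{1:\{1,2\}}\le X_{2:\{1,2,3\}}\le X_{2:\{2,3\}}
$$
are almost surely ordered. The first is Markov. The second is not, since $\tS$ is common.

(iv) \textbf{Moving os's.} Take three distinct windows of equal length, the middle one meeting the other two. Then $\tS$ is common, so \eqref{CK} fails whatever the ranks are.

\begin{remark}
The densities of LSW have a part carried by the diagonal, and one may try to prove Th.~\ref{main} by comparing these parts alone. This is not enough. For the uniform parent take $U=X_{4:\{1,\dots,5\}}$, $Y=X_{3:\{4,5,6\}}$ and $V=X_{2:\{5,6\}}$. The densities on the diagonal are
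$$
f_{U,Y}(x,x)=6x^4\bar x,\qquad f_{Y,V}(x,x)=2x^2,\qquad f_{U,V}(x,x)=4x^4\bar x,
$$
and $f_Y(x)=3x^2$. So $f_{U,V}f_Y=f_{U,Y}f_{Y,V}$ on the diagonal, as \eqref{CK} would require. Nevertheless $\tS$ is common and \eqref{CK} fails.
\end{remark}

\section{Markov chains of overlapping os's}\label{chains}

\subsection{Chains of the first order}\label{first}
Let $Y_t=X_{j_t:A_t}$, where $t$ runs through a finite or infinite interval of integers. Markov chains are not required to be homogeneous.

\begin{theorem}\label{seq}
For iid observations with a continuous distribution the following conditions are equivalent:
\begin{enumerate}
\item[(a)] $(Y_t)$ is a Markov chain;
\item[(b)] every triple $(Y_s,Y_t,Y_{t'})$ with $s<t<t'$ satisfies \eqref{CK};
\item[(c)] every such triple satisfies condition {\rm(c)} of Th.~\ref{main}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Th.~\ref{main} only (c)$\Rightarrow$(a) needs a proof. Fix $t$. The unions of the types $T_{Y_t}(Y_s)$ over $s<t$ and over $s>t$ are disjoint. So are the corresponding unions of the sets $A_s\setminus A_t$. By Lem.~\ref{pieces} the whole past and the whole future are independent given $Y_t$.
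\end{proof}

Away from extreme ranks the chains have a simple shape. The values are monotone, and the samples shrink, make one step which need not be an inclusion, and then grow.

\begin{corollary}\label{shape}
Let $N\ge3$. Assume that $A_t\cap A_{t+1}\ne\emptyset$ and $(j_t,A_t)\ne(j_{t+1},A_{t+1})$ for $1\le t<N$, and that $1<j_t<|A_t|$ for $1<t<N$. Then $(Y_1,\dots,Y_N)$ is a Markov chain if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $Y_1\le\dots\le Y_N$ a.s., or $Y_1\ge\dots\ge Y_N$ a.s.;
\item[(ii)] for some $c\in\{1,\dots,N-1\}$,
$$
A_1\supset\dots\supset A_c,\qquad A_{c+1}\subset\dots\subset A_N,\qquad A_1\cap A_N\subset A_c\cap A_{c+1}.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
In the notation of Section \ref{triples}, $U\ge Y$ a.s.\ if and only if $i\ge j+r_A$. So for $1<j<n$ and $k_A\ge1$, the label $\tL$ is absent from $T_Y(U)$ exactly when $U\ge Y$ a.s., and $\tH$ is absent exactly when $U\le Y$ a.s. If both are absent, adding the two inequalities gives $k_A\ge n+r_A$, whence $(i,A)=(j,B)$.

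Let the sequence be Markov. Each neighbour of an inner term $Y_t$ carries at least one of the labels $\tL$, $\tH$, and neither label is common. So one neighbour is a.s.\ at most $Y_t$ and the other is a.s.\ at least $Y_t$. Consecutive terms are not a.s.\ equal, so the direction is the same for all $t$. This is (i).

Let $c\le N-1$ be the largest index with $A_1\supset\dots\supset A_c$. Suppose that $c<t<N$ and $A_{c+1}\subset A_t$. The set $A_c$ meets $A_{c+1}$ but does not contain it, so $\tS\in T_{Y_t}(Y_c)$. Hence $\tS\notin T_{Y_t}(Y_{t+1})$, that is, $A_t\subset A_{t+1}$. By induction $A_{c+1}\subset\dots\subset A_N$. Finally, $A_1\cap A_N\subset A_t$ for every $t$ by Th.~\ref{main}.

Conversely, assume (i) and (ii), and let $s<t<t'$. By (i), neither $\tL$ nor $\tH$ is common. If $t\le c$, then $A_t\subset A_s$, so $\tS$ is not common. Moreover $A_s\cap A_{t'}\subset A_t$: for $t'\le c$ because $A_{t'}\subset A_t$, and for $t'>c$ because $A_s\cap A_{t'}\subset A_1\cap A_N\subset A_c$. The case $t>c$ is symmetric. Now apply Th.~\ref{seq}.
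\end{proof}

\subsection{The Markov order of moving os's}\label{moving}
Fix $n\ge2$ and $1\le i\le n$, and let $M_t=X_{i:\{t,\dots,t+n-1\}}$, $t\in\Z$. We have seen that $(M_t)$ is not a Markov chain. It is called Markov of order $d$ if $M_{t+1}$ is conditionally independent of $(M_s)_{s\le t}$ given $(M_{t-d+1},\dots,M_t)$.

Let $a_t$ be the largest $a$ with $M_{t-a+1}=\dots=M_t$. Equal values come from the same observation, so $a_t\le n$. Put
$$
\theta_t=\begin{cases}
1,& a_t=n,\\
\frac1{n-a_t+1},& a_t<n\mbox{ and }M_{t-a_t}>M_t,\\
0,& a_t<n\mbox{ and }M_{t-a_t}<M_t.
\end{cases}
$$
This is a function of $(M_{t-n+1},\dots,M_t)$.

\begin{theorem}\label{order}
Let the observations be iid with a continuous distribution function $F$, and let $n\ge2$.
\begin{enumerate}
\item[(A)] If $i\in\{1,n\}$, then $(M_t)$ is Markov of order $n$ but not of order $n-1$. For $i=n$,
\begin{equation}\label{trans}
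\P(M_{t+1}\le x\,|\,M_s,\,s\le t)=\begin{cases}\theta_t\,F^n(x)/F^{n-1}(M_t),&x<M_t,\\ F(x),&x\ge M_t.\end{cases}
\end{equation}
\item[(B)] If $1<i<n$, then $(M_t)$ is not Markov of any finite order.
\end{enumerate}
\end{theorem}

The proof of (A) conditions on the position of the current maximum. This is a simple instance of the hitting scenarios of Wang and Stoev (2011).

\begin{proof}
(A) By reflection let $i=n$. For $x\ge M_t$ the event $\{M_{t+1}\le x\}$ is $\{X_{t+n}\le x\}$, which gives the second line of \eqref{trans}. For the first line fix $a\in\{1,\dots,n\}$ and put $\tau=t-a+1$.

Let $W$ be the maximum of $X_\tau,\dots,X_{t+n-1}$ and let $\sigma$ be its index. Then
$$
\{M_{\tau-1}>M_\tau=\dots=M_t\}=\{X_{\tau-1}>W,\ t\le\sigma\le\tau+n-1\}.
$$
On this event $M_t=W$, and $(M_s)_{s\le t}$ is a function of $W$ and $(X_s)_{s<\tau}$. Condition on the event and on these variables. Then $\sigma$ is uniform on its $n-a+1$ possible values, and the other observations among $X_\tau,\dots,X_{t+n-1}$ are iid uniform on $(0,W)$. For $x<W$ the event $\{M_{t+1}\le x\}$ requires $\sigma=t$, and its probability is $x(x/W)^{n-1}/(n-a+1)$, as claimed.

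On $\{M_{\tau-1}<M_\tau=\dots=M_t\}$ we have $M_t=X_{\tau+n-1}$, and $(M_s)_{s\le t}$ is a function of $(X_s)_{s\le\tau+n-1}$. Given the event and these variables, the next $a-1$ observations are iid uniform on $(0,M_t)$. If $a<n$, then $X_{\tau+n-1}$ stays in the next window, so $M_{t+1}\ge M_t$. If $a=n$, the next window consists of those $n-1$ observations and $X_{t+n}$. This proves \eqref{trans}, and with it the Markov property of order $n$.

Consider the events $\{a_t=n\}$ and $\{a_t=n-1,\ M_{t-n+1}<M_t\}$. On each of them the last $n-1$ values are equal, and their common value has a positive density on $(0,1)$. But $\theta_t=1$ on the first event and $\theta_t=0$ on the second. So the right side of \eqref{trans} is not a.s.\ a function of the last $n-1$ values.

\smallskip
(B) Suppose that $(M_t)$ is Markov of order $d$. Let $N\ge d$ be a multiple of $n$ and put $\mathbf M=(M_1,\dots,M_N)$. Define
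\begin{align*}
R&=\{M_{qn-n+1}=\dots=M_{qn}\mbox{ for }q=1,\dots,N/n\},\\
E_1&=\{M_{-1}<M_0,\ M_0>M_1\},\\
E_2&=\{M_{N+n-1}<M_{N+n},\ M_{N+n-1}<M_N\}.
\end{align*}
By assumption $E_1$ and $E_2$ are conditionally independent given $\mathbf M$, so
\begin{equation}\label{three}
\P(E_1\cap R\cap E_2)=\E\bigl[\ind_R\,\P(E_1|\mathbf M)\,\P(E_2|\mathbf M)\bigr].
\end{equation}
We show that the left side is zero and the right side is positive.

The windows starting at $qn-n+1,\dots,qn$ have only the index $qn$ in common. So on $R$ we have $M_t=X_{qn}$ for all these $t$. Let $\Lambda_t$ be the set of residues modulo $n$ of the indices $s\in\{t,\dots,t+n-1\}$ with $X_s<M_t$. It has $i-1$ elements. We claim that $\Lambda_t=\Lambda_{t+1}$ on $R$ for $1\le t<N$.
\begin{itemize}
\item If $n\nmid t$, then $M_t=M_{t+1}$. The two sets can differ only at the residue of $t$, and they have the same size.
\item If $n\mid t$, the two windows contain the same observations at the non-zero residues. Both sets mark the $i-1$ smallest of them.
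\end{itemize}
Thus $\Lambda_1=\Lambda_N$ on $R$.

An increase $M_t<M_{t+1}$ forces $X_t\le M_t$ and $X_{t+n}\ge M_{t+1}$. Hence $E_1$ implies $X_{n-1}>M_1$, so $n-1\notin\Lambda_1$. Likewise $E_2$ implies $X_{N+n-1}<M_N$, so $n-1\in\Lambda_N$. The left side of \eqref{three} is therefore zero.

Now let $I_h=(\frac{h-1}5,\frac h5)$, $h=1,\dots,5$. For a set $\Lambda$ of $i-1$ non-zero residues, say that $X_s$ \emph{follows} $\Lambda$ if it lies in $I_3$ when $n\mid s$, in $I_1$ when the residue of $s$ is in $\Lambda$, and in $I_5$ otherwise. Define two events of positive probability.
\begin{itemize}
\item $\Omega_1$: $X_s$ follows $\{1,\dots,i-1\}$ for $1\le s\le N+n-1$, while $X_0\in I_4$ and $X_{-1}\in I_1$.
\item $\Omega_2$: $X_s$ follows $\{n-i+1,\dots,n-1\}$ for $1\le s\le N+2n-2$, $s\ne N+n$, while $X_{N+n}\in I_2$ and $X_{N+2n-1}\in I_5$.
\end{itemize}
Since $i<n$, on $\Omega_1$ we have $M_{-1}\in I_1$, $M_0\in I_4$ and $M_1\in I_3$. Since $i>1$, on $\Omega_2$ we have $M_N\in I_3$, $M_{N+n-1}\in I_2$ and $M_{N+n}\in I_5$. So $\Omega_1\subset E_1\cap R$ and $\Omega_2\subset R\cap E_2$.

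Given either event, $\mathbf M$ consists of $N/n$ iid uniform variables on $I_3$, each repeated $n$ times. Call this distribution $\mu$. It is absolutely continuous with respect to the distribution of $\mathbf M$, and each of the three factors on the right of \eqref{three} is positive $\mu$-almost everywhere. Hence the right side is positive, a contradiction.
\end{proof}

\section{Conclusion}\label{concl}
For iid continuous observations, the transition kernels between os's from overlapping samples compose exactly when the os's are conditionally independent, and this can be checked by comparing a few integers. The same criterion describes all Markov chains of such os's. Among moving os's with window length at least two, only the extremes have finite memory. For any other rank, the side on which an observation lies can be passed on from $X_s$ to $X_{s+n}$ for arbitrarily long without showing in the output. We have not treated parents with atoms, nor conditional independence given an arbitrary family of os's.

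\section*{Appendix}

\begin{proof}[Proof of Lem.~\ref{tilt}]
We will use the identity
\begin{equation}\label{layer}
Y^{-a}=1+a\int_0^1y^{-a-1}\ind\{Y\le y\}\,dy.
\end{equation}

\textbf{A first bound on $a$.} We show that $a+k_C\ge j$. Otherwise consider $Z=X_{j-k_C:B\setminus C}$. It satisfies $Z\le Y$, it is independent of $V$, and $\E Z^{-a}<\infty$ because $a<j-k_C$. By \eqref{G},
$$
1-G_a(v)\le\mathrm{const}\cdot\P(V\le v)=O(v^\ell),\qquad G_a(v)\le\mathrm{const}\cdot\P(V>v)=O(\bar v^{\ell^*}).
$$
The polynomial $G_a(v)-\P(V>v)$ is thus divisible by $v^\ell\bar v^{\ell^*}$. Its degree is at most $p=\ell+\ell^*-1$, so it vanishes.

However, $\P(Y\le y,V>v)\le\P(Y\le y)\P(V>v)$ for all $y$, because non-decreasing functions of independent variables are non-negatively correlated (Esary, Proschan and Walkup (1967)). For $y<v$ the inequality is strict. This follows from Lem.~\ref{J}(ii) applied to the pair $(Y,V)$, comparing the overlap $k_C\ge1$ with the overlap $0$. By \eqref{G} and \eqref{layer} we get $G_a(v)<\P(V>v)$, a contradiction.

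\smallskip
\textbf{An expansion of $G_a$.} For $K\subset C$ with $|K\cap B|=b$ let
$$
\rho_b(v)=\E(Y^{-a}\,|\,X_s\le v\mbox{ for all }s\in K).
$$
Formula \eqref{ie} for $V$ gives
\begin{equation}\label{Gexp}
(1-G_a(v))\,\E Y^{-a}=\sum_{z=\ell}^pc_z^{\ell:p}v^z\sum_bw_z^C(b)\,\rho_b(v).
\end{equation}
We compute $\rho_b$ from \eqref{layer}. For $y<v$, by \eqref{ie}, the conditional probability of $\{Y\le y\}$ is a linear combination of the terms $(y/v)^{e'}y^e$ with $0\le e\le n-b$ and $e+e'\ge j>a$. For $y>v$ it equals $1$ if $b\ge j$, and
$$
\P(X_{j-b:n-b}\le y)=\sum_{e=j-b}^{n-b}c_e^{j-b:n-b}y^e\qquad\mbox{if }b\le j-1.
$$
Integrating over $(0,v)$ and $(v,1)$, we obtain constants $\kappa_b$, $\lambda_b$, $\delta_{b,e}$ such that
\begin{equation}\label{rho}
\rho_b(v)=\kappa_b+\lambda_b\log v+\sum_{e=0}^{n-b}\delta_{b,e}\,v^{e-a}.
\end{equation}
The logarithm comes only from the term $e=a$ in the integral over $(v,1)$. Therefore
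\begin{equation}\label{lambda}
\lambda_b\ne0\iff j-a\le b\le\min(j-1,\,n-a).
\end{equation}
If $b>n-a$, all powers in the sum in \eqref{rho} are negative. If in addition $b\le j-1$, then
\begin{equation}\label{kappa}
\kappa_b=1+a\sum_{e=j-b}^{n-b}\frac{c_e^{j-b:n-b}}{e-a}=\prod_{e=j-b}^{n-b}\frac e{e-a}\ne0.
\end{equation}
The second equality is an identity between rational functions of $a$. It holds because for real $a<j-b$ both sides equal $\E X_{j-b:n-b}^{-a}$.

\smallskip
\textbf{Proof of (i).} Suppose that $a<n-k_C+\ell^*$, or equivalently $r_C+n-a\ge\ell$. Put
$$
b_0=\min(k_C,\,j-1,\,n-a),\qquad z=r_C+b_0.
$$
Since $\tL\in T_Y(V)$ gives $r_C+j-1\ge\ell$, we have $\ell\le z\le p$. Since $a+k_C\ge j$ and $a\ge1$, we have $b_0\ge j-a$. The weight $w_z^C(b)$ is positive at $b=b_0$ and vanishes outside $b_0\le b\le k_C$. By \eqref{lambda}, $b_0$ is the only point of this range with $\lambda_b\ne0$.

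So the right side of \eqref{Gexp} is a rational function plus $\log v$ times a polynomial, and the coefficient of $v^z$ in that polynomial is $c_z^{\ell:p}w_z^C(b_0)\lambda_{b_0}\ne0$. As $G_a$ is a polynomial, $\log v$ would be a rational function. This contradiction proves (i).

\smallskip
\textbf{Proof of (ii).} By (i), every $b$ occurring in \eqref{Gexp} satisfies
$$
b\ge\ell-r_C=k_C-\ell^*+1>n-a.
$$
So each $\rho_b$ there is a constant plus a combination of negative powers of $v$. The power $v^p$ can thus arise only from $z=p$ and $b=k_C$, and its coefficient is $c_p^{\ell:p}\kappa_{k_C}$. For $k_C\le j-1$ this is non-zero by \eqref{kappa}.
\end{proof}

\vspace*{0.8cm}
\noindent\textbf{References}

\begin{enumerate}
\item \textsc{Arnold, B.C., Becker, A., Gather, U., Zahedi, H.}, On the Markov property of order statistics. \emph{J. Statist. Plann. Infer.} \textbf{9} (1984), 147--154.

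\item \textsc{Buchmann, B., Maller, R., Resnick, S.I.}, Processes of $r$th largest. \emph{Extremes} \textbf{21} (2018), 485--508.

\item \textsc{Darsow, W.F., Nguyen, B., Olsen, E.T.}, Copulas and Markov processes. \emph{Illinois J. Math.} \textbf{36} (1992), 600--642.

\item \textsc{David, H.A., Nagaraja, H.N.}, \emph{Order Statistics}, 3rd ed., Wiley, 2003.

\item \textsc{Do\l\k{e}gowski, A., Weso\l owski, J.}, Linearity of regression for overlapping order statistics. \emph{Metrika} \textbf{78} (2015), 205--218.

\item \textsc{Dombry, C., Eyi-Minko, F.}, Stationary max-stable processes with the Markov property. \emph{Stoch. Process. Appl.} \textbf{124} (2014), 2266--2279; cited with the numbering of arXiv:1302.3041.

\item \textsc{Esary, J.D., Proschan, F., Walkup, D.W.}, Association of random variables, with applications. \emph{Ann. Math. Statist.} \textbf{38} (1967), 1466--1474.

\item \textsc{Feller, W.}, Non-Markovian processes with the semigroup property. \emph{Ann. Math. Statist.} \textbf{30} (1959), 1252--1253.

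\item \textsc{Labouriau, R.}, Markov properties of $k$-record processes via order statistics. arXiv:2607.11283 (2026).

\item \textsc{L\'opez-Bl\'azquez, F., Su, N.-C., Weso\l owski, J.}, Order statistics from overlapping samples: bivariate densities and regression properties. arXiv:1903.08047 (2019).

\item \textsc{Wang, Y., Stoev, S.A.}, Conditional sampling for spectrally discrete max-stable random fields. \emph{Adv. Appl. Probab.} \textbf{43} (2011), 461--483.
\end{enumerate}

\end{document}
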